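# A loss threshold for quantum advantage in the coherent Ising machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical coherent Ising machine (CIM) descends an energy landscape that deforms as the gain is raised. We determine when its quantum version can, in the worst case, outperform every classical algorithm superpolynomially. We study the ideal master equation of identical, dissipatively coupled oscillators that start in vacuum, are pumped by a nondecreasing staircase, and are read out through the signs of their quadratures. The deciding quantity is the single-photon loss $\gamma$, compared with $\gamma_c=\max_i\sum_j|J_{ij}|$, where $J$ is the coupling matrix. If $\gamma\ge\gamma_c$, as in pairwise delay-line machines, the readout can be sampled classically in time polynomial in the number of oscillators, the duration, the rates and the photon number. For every $\delta>0$, there are machines with $\gamma\ge(1-\delta)\gamma_c$ that reproduce the output of any quantum circuit, using static couplings and three pump levels. On engineered matrices $J$ they return exact Ising ground states that no classical polynomial-time algorithm can find, unless factoring is classically easy. Raising loss and pump equally crosses the threshold without changing the landscape. The construction needs polynomially separated rates, is not fault tolerant, and gives no advantage for random instances.

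## I. Introduction

### A. Landscape annealing and its quantum counterpart

The CIM is a network of optical parametric oscillators built to minimize $E_J(\mathbf s)=\frac12\mathbf s^TJ\mathbf s$ over $\mathbf s\in\{\pm1\}^N$ [2]. In the classical limit it performs gradient descent on

$$E(\mathbf x)=\sum_i\Big(\frac{x_i^4}{4}-\frac{a x_i^2}{2}\Big)+\frac12\mathbf x^TJ\mathbf x \tag{1}$$

while the gain $a$ is raised. Yamamura, Mabuchi and Ganguli [1] worked out how this landscape evolves for Sherrington–Kirkpatrick couplings, and called the resulting principle geometric landscape annealing. They offered their theory as a baseline for a question they left open: can coherent evolution and dissipation together make the quantum machine a better optimizer?

We answer this question at the level of polynomial versus superpolynomial running time. The gain is a difference of pump and loss, $a=p-\gamma$, and (1) sees only this difference. The quantum machine also sees $\gamma$ itself. When $\gamma$ is at least the largest absolute row sum of $J$, annealing the quantum CIM amounts to a classical diffusion that can be simulated efficiently. An arbitrarily small relative decrease of $\gamma$ below that value already allows universal quantum computation.

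Section II defines the model and states the results. Section III treats the large loss regime. Section IV explains how strong loss imposes constraints. Section V builds a driven lattice gas that runs any circuit, and Section VI places it inside a CIM. Section VII turns the result of the computation into an exact ground state. We discuss limitations in Section VIII and prove the technical lemmas in the Supplemental Material.

### B. Quantum optics and complexity context

Quantum models of the optically coupled CIM have been used to study entanglement and discord [3, 4]. Thenabadu et al. [5] simulated up to five strongly nonlinear oscillators with pairwise couplings and reported evidence of a quantum speedup. To our knowledge, neither efficient simulability nor computational hardness has been proved for this model.

Our simulation uses the positive-P representation of Drummond and Gardiner [6], a standard numerical tool for the CIM [3, 7]. Wolinsky and Carmichael [8] observed that for one oscillator its trajectories stay in a bounded real region. Extending that region to a network is elementary. The new step is a polynomial error bound, since the usual stability estimates grow exponentially with time.

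Universal computation is known for cat qubits with added control Hamiltonians [9], for Kerr oscillators [10], for engineered Lindbladians [11, 12], and for fermions with pair loss and controlled hopping [13]. The CIM offers none of these controls. It has one uniform pump, identical nonlinearities and a fixed real loss matrix.

We borrow several ideas: Zeno dynamics in a dark subspace [14], Feynman's clock [15] carried by moving particles [16], perfect state transfer [17], and the use of a wave equation to run a clock [18]. As in [19], the hard optimization instances come from factoring.

## II. The quantum CIM and its two computational regimes

### A. The model

Let $b_1,\dots,b_N$ be bosonic modes with total photon number $\hat n$. Write $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The state obeys $\dot\rho=\mathcal L\rho$, where

$$\mathcal L\rho=\frac p2\sum_i[b_i^{\dagger2}-b_i^2,\rho]+g\sum_i\mathcal D[b_i^2]\rho+\sum_{i,j}\Gamma_{ij}\big(2b_j\rho b_i^\dagger-b_i^\dagger b_j\rho-\rho b_i^\dagger b_j\big). \tag{2}$$

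Here $p\ge0$ is the pump and $g>0$ is the two-photon loss. The *loss matrix* is $\Gamma=\gamma I+J\succeq0$, with $J$ real, symmetric and zero on the diagonal. If $\Gamma=\sum_uuu^T$, the last term of (2) equals $\sum_u\mathcal D[\sqrt2\,u\cdot b]\rho$. Replacing $b_i$ by real numbers $x_i/\sqrt g$ in the equation for $\langle b_i\rangle$ gives gradient descent on (1), with $a=p-\gamma$.

Complete positivity requires only $\gamma\ge-\lambda_{\min}(J)$. The delay-line models [3–5] use one jump operator $b_i\pm b_j$ per coupling, which adds $|J_{ij}|$ to the loss of both oscillators. They therefore satisfy

$$\gamma\ \ge\ \gamma_c(J):=\max_i\sum_j|J_{ij}|.$$

A *protocol* is a finite list of time steps, each with a rational duration and constant rational $p,g,\gamma,J$. The machine starts in vacuum. At the end, the quadratures $\hat x_i=b_i+b_i^\dagger$ are measured, and their signs form the *readout* $\mathbf s$. The *size* of a protocol is the sum of $N$, its bit length, its duration, and the largest value of $p$, $g$, $1/g$ and $\gamma$.

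We use the standard solution theory of (2) [20]. The maps $e^{t\mathcal L}$ form a strongly continuous semigroup of quantum channels and contract the trace norm. The generator is given by (2) on *smooth* operators, meaning those $X$ for which every $(1+\hat n)^kX(1+\hat n)^k$ is trace class. For a differentiable path $\tilde\rho$ of smooth operators, Duhamel's formula gives

$$\|e^{t\mathcal L}\rho-\tilde\rho(t)\|_1\le\|\rho-\tilde\rho(0)\|_1+\int_0^t\|\mathcal L\tilde\rho-\dot{\tilde\rho}\|_1\,dt'. \tag{3}$$

### B. Main results

**Theorem 1 (large loss).** *Consider protocols in which $\gamma\ge\gamma_c(J)$ in every step and $p/g$ never decreases. A classical randomized algorithm samples the readout to within total variation distance $\delta$, in time polynomial in the size and in $1/\delta$.*

The couplings may change from step to step, and no Gaussian or weak-nonlinearity approximation is made.

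For the converse, a *circuit* consists of Hadamard, NOT and Toffoli gates acting on $|0\cdots0\rangle$. These gates are universal for quantum computation [21].

**Theorem 2 (slightly smaller loss).** *Let $\mathcal C$ be a circuit with output $\mathbf y\in\{0,1\}^n$, let $Q$ be a symmetric integer $n\times n$ matrix, and let $0<\delta<1$. In time polynomial in $|\mathcal C|$, $n$, $\sum|Q_{kl}|$ and $1/\delta$, one can compute a protocol of polynomial size with $n$ marked oscillators. It has fixed $J,\gamma,g$ and three pump levels $p_1\le p_2\le p_3$. Writing $\mathbf s_{\rm m}$ for the marked spins, the following hold.*

*(a) $\gamma\ge(1-\delta)\gamma_c(J)$.*

*(b) Every $\mathbf s\in\{\pm1\}^N$ satisfies $E_J(\mathbf s)-\min E_J\ \ge\ E_Q(\mathbf s_{\rm m})-\min E_Q$.*

*(c) With probability at least $1-\delta$, the readout satisfies (b) with equality.*

*(d) The marked spins of the readout are within total variation distance $\delta$ of $\pm((-1)^{y_1},\dots,(-1)^{y_n})$, where the overall sign is an independent fair coin.*

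Thus any quantum algorithm for an Ising problem $Q$ is matched by the CIM on an equivalent Ising problem $J$, with no processing of the readout.

**Corollary 3 (an advantage in optimization).** *Fix $0<\delta<1$. From any composite integer one can compute, in polynomial time, a protocol as in Theorem 2 whose readout is an exact ground state of $E_J$ with probability at least $1-\delta$. Suppose that integers cannot be factored in classical randomized polynomial time. Then:*

*(i) No classical randomized polynomial-time algorithm finds a ground state of every such $J$ with inverse polynomial probability.*

*(ii) Neither does the quantum CIM once $\gamma$ and all pump levels are raised by $\delta\gamma_c(J)$, although the landscapes (1) are unchanged.*

*Proof.* Write a Boolean circuit that verifies a nontrivial factorization. Give each gate, and the requirement that the circuit accept, a quadratic penalty, and absorb linear terms with a reference spin (see [22] for such encodings). This gives a matrix $Q$ with polynomially bounded entries whose ground states encode the factorizations.

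Shor's algorithm [23] finds a factor, and hence the values of all wires, with probability at least $1-\delta/3$. Apply Theorem 2 with $\delta/3$. Parts (c) and (d) give the success probability. By (b), every ground state of $E_J$ reveals a factor, which proves (i). By (a), the modified machine satisfies the hypotheses of Theorem 1, so (ii) follows from (i). ∎

## III. The large loss regime: quantum annealing is a classical diffusion

In this section "poly" denotes a polynomial in the size of the protocol.

### A. Two copies of the soft spins

For $z=(\alpha,\beta)\in\mathbb C^{2N}$ define the smooth operator

$$\Lambda(z)=e^{-\alpha\cdot\beta}\,e^{\alpha\cdot b^\dagger}|0\rangle\langle0|e^{\beta\cdot b}.$$

It is entire in $z$ and $\Lambda(0)$ is the vacuum. Its trace norm is $\exp(\frac12|\alpha|^2+\frac12|\beta|^2-\mathrm{Re}\,\alpha\cdot\beta)\le e^{|z|^2}$. It satisfies

$$b_i\Lambda=\alpha_i\Lambda,\quad b_i^\dagger\Lambda=(\partial_{\alpha_i}+\beta_i)\Lambda,\quad \Lambda b_i^\dagger=\beta_i\Lambda,\quad \Lambda b_i=(\partial_{\beta_i}+\alpha_i)\Lambda .$$

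Substituting in (2) gives $\mathcal L\Lambda=\mathcal A\Lambda$, where

$$\mathcal A=\sum_{k=1}^{2N}\Big[\tfrac12(p-gz_k^2)\,\partial_{z_k}^2+v_k(z)\,\partial_{z_k}\Big].\tag{4}$$

The drift of $\alpha_i$ is $v_i=(p-g\alpha_i^2)\beta_i-(\Gamma\alpha)_i$, and that of $\beta_i$ is obtained by exchanging $\alpha$ and $\beta$. On the diagonal $\alpha=\beta=\mathbf x/\sqrt g$, this drift is gradient descent on (1).

For real $z$ we have $\operatorname{tr}[e^{i\theta\cdot\hat x}\Lambda(z)]=e^{i\theta\cdot(\alpha+\beta)-|\theta|^2/2}$. Hence for every bounded measurable $\phi$,

$$\operatorname{tr}[\phi(\hat x)\Lambda(z)]=\mathbb E\,\phi(\alpha+\beta+Z),\qquad Z\sim\mathcal N(0,I).\tag{5}$$

### B. An invariant cube

Put $r=\sqrt{p/g}$. The diffusion coefficients in (4) are nonnegative on the cube $[-r,r]^{2N}$. On this cube, $\gamma\ge\gamma_c$ gives

$$v_i\le 2p(r-\alpha_i)-\gamma\alpha_i+\gamma_cr\le(2p+\gamma)(r-\alpha_i).$$

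The same bound holds for $\beta_i$ and, by the symmetry $z\to-z$, at the opposite faces. So for $h\le1/(2p+\gamma+g)$, the point $\bar z=z+hv(z)$ lies in the cube.

Draw independent $\zeta_k\in\{\pm r\}$ with means $\bar z_k$, and set

$$z'=\bar z+\sqrt{gh}\,(\zeta-\bar z).\tag{6}$$

This is a convex combination, so $z'$ also lies in the cube. It has mean $\bar z$, its coordinates are independent with variances $h(p-g\bar z_k^2)$, and $|z'-z|\le\mathrm{poly}\cdot\sqrt h$. Since $r$ never decreases, the chain stays in the current cube throughout the protocol.

The algorithm runs (6) from $z=0$ on a time grid of mesh at most $h$ that contains the endpoints of the steps. It then outputs $\operatorname{sign}(\alpha+\beta+Z)$.

### C. Errors do not grow exponentially

Let $T$ be the duration and $\mathcal T_{t\to T}$ the channel from time $t$ to time $T$. For a function $\phi$ of the signs with $|\phi|\le1$, define

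$$u(t,z)=\operatorname{tr}[\phi(\hat x)\,\mathcal T_{t\to T}\Lambda(z)].$$

This function is entire in $z$ and satisfies $|u|\le e^{|z|^2}$. Within each step, $\partial_tu=-\mathcal Au$ and $\partial_t^2u=\mathcal A^2u$.

Let $M$ be the largest modulus of a $z$-derivative of $u$ of order at most four, over all times and the corresponding cubes. It is finite by Cauchy's estimates. Taylor's formula, in $z$ to third order and in $t$ to second order, gives

$$|\mathbb E\,u(t+h,z')-u(t,z)|\le\mathrm{poly}\cdot Mh^{3/2}.$$

Summing over the grid, the chain started at any time $t$ from any $z$ in the cube satisfies

$$|\mathbb E\,u(T,z_T)-u(t,z)|\le\mathrm{poly}\cdot M\sqrt h.\tag{7}$$

By (5), $|u(T,\cdot)|\le1$ at real points. Letting $h\to0$ in (7) therefore shows that $|u(t,\cdot)|\le1$ on the cube at every time. We now combine this classical bound with the quantum bound $|u|\le e^{|z|^2}$.

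**Lemma 4.** *Let $u$ be entire on $\mathbb C^{2N}$ with $|u(z)|\le e^{|z|^2}$, and suppose $|u|\le1$ on $[-r,r]^{2N}$. Then its derivatives of order at most four are bounded on that cube by a fixed polynomial in $N$ and $r$.*

The proof is in Section S-I. It gives $M\le\mathrm{poly}$.

Now $u(0,0)$ is the mean of $\phi$ for the quantum machine. By (5), $\mathbb E\,u(T,z_T)$ is its mean for the algorithm. So (7) with $h=\delta^2/\mathrm{poly}$ gives the required total variation bound. Computing each move to accuracy $h^2$, rounding into the cube, adds errors of no larger order. This proves Theorem 1. ∎

The proof also allows any initial state that is an efficiently samplable mixture of operators $\Lambda(z)$ with $z$ in the first cube. Products of even cat states with real amplitudes at most $r$ are an example.

## IV. Strong loss as a constraint

The rest of the paper proves Theorem 2. We make a fixed number of approximations, each costing $O(\varepsilon)$ in trace norm or probability, where $\varepsilon$ is a small constant multiple of $\delta$.

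We also choose a fixed number of parameters, one after another. "Poly" now denotes a polynomial in the input size, $1/\varepsilon$ and the parameters already chosen. A *large* parameter exceeds a suitable such polynomial. All parameters therefore remain polynomial in the input size and $1/\delta$.

We describe an open system by its jump operators $L$ and an operator $G$ with $G+G^\dagger=-\sum L^\dagger L$, so that

$$\mathcal L\rho=G\rho+\rho G^\dagger+\sum_LL\rho L^\dagger .$$

Let $(G_*,\{L_{*v}\})$ be an open system on a finite-dimensional subspace $\mathcal K$ of the state space of a larger system. We say that the larger system *contains* it with error $\epsilon\le1$ if there are distinct jump operators $L_v$ of the larger system and a linear map $R$ on $\mathcal K$ such that

$$\|R-1\|\le\epsilon,\qquad\|GR-RG_*\|\le\epsilon,\qquad\|L_vR-RL_{*v}\|\le\epsilon.\tag{8}$$

All our maps $R$ take values in vectors with polynomially many photons. Norms of unbounded operators are taken on such vectors. Adding jump operators for which $\sum L^\dagger L$ has small norm changes the error only slightly.

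**Lemma 5.** *Under (8), every state $\rho$ on $\mathcal K$ satisfies $\|e^{t\mathcal L}\rho-e^{t\mathcal L_*}\rho\|_1\le C_*(1+t)\epsilon$. Here $C_*$ is polynomial in $\|G_*\|$ and the number of operators $L_{*v}$.*

**Lemma 6.** *Let $G=G_0-D$, where $D=\frac12\sum C^\dagger C$ comes from added jump operators $C$ and conserves photon number. Suppose that $R$ satisfies the first and third bounds in (8), that $DR=0$, and that*

$$G_0R-RG_*=Y+Z,\qquad\|Y\|\le\epsilon .$$

*Then containment holds with error $\epsilon+\mathrm{poly}\cdot\|(1+D)^{-1}Z\|$, where poly does not depend on $D$. Moreover, $\|(1+D)^{-1}C^\dagger\|\le1$ for each added $C$.*

A *network* is a set of modes $b$ with the uniform pump of (2) and with jump operators of the forms $u\cdot b$ and $(u\cdot b)^2$, for real vectors $u$.

Given a real matrix $S$ with $S^TS=I$, put $c=S^Tb$. We identify the Fock space of the modes $c$ with the subspace in which all modes orthogonal to the range of $S$ are in vacuum. The *restriction* of the network along $S$ is the network on the modes $c$ obtained by substituting $b=Sc$ in every jump operator.

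**Lemma 7.** *Suppose the restriction contains a system with error $\epsilon$. Add to the original network a loss matrix $\Gamma_\perp$ with $\Gamma_\perp S=0$ and $\Gamma_\perp\succeq\lambda(I-SS^T)$. The result contains that system with error $\epsilon+\mathrm{poly}/\lambda$, where poly does not depend on $\Gamma_\perp$.*

These three lemmas are proved in Section S-II.

## V. A driven lattice gas that runs any circuit

Take a graph with a mode $c_v$ at each site $v\in V$. Let $\mathcal K$ be spanned by the Fock states in which no site holds two photons and no two adjacent sites are both occupied. Let $P$ be the projector onto $\mathcal K$. Given symmetric real weights $W_{uv}$ with $W_{vv}=0$, losses $\kappa_v\ge0$ and a drive $\nu$, the *lattice gas* is

$$G_*=\nu PA_WP-\sum_v\kappa_vc_v^\dagger c_v,\qquad L_{*v}=\sqrt{2\kappa_v}\,c_v,\qquad A_W=\sum_{u<v}W_{uv}(c_u^\dagger c_v^\dagger-c_uc_v).\tag{9}$$

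Photons are thus created and annihilated in pairs, subject to the exclusion rules.

### A. The sites

Write the circuit as $U_\ell\cdots U_1$, padding with an identity gate so that $\ell$ is even. Gate $j$ has a target qubit $i_j$. When its control qubits have value $q$, it applies a real orthogonal $2\times2$ matrix $U_j^q$ to the target. Qubits $1,\dots,n$ are the outputs. Let $\mathrm{last}_i(j)$ be the last gate among $1,\dots,j$ with target $i$, or $0$ if there is none.

There are five kinds of sites. Edges, weights and losses that are not listed are absent.

1. **Register sites.** Register $i$ has sites $(i,j,y)$, where $y\in\{0,1\}$ and either $j=0$ or $i_j=i$. We call $j$ the label of the site and $y$ its bit.

2. **Gate sites.** For each gate $j$, control value $q$ and pair of bits $y,y'$, there is a site $\mathsf m$. Put $u=(i_j,\mathrm{last}_{i_j}(j-1),y)$ and $u'=(i_j,j,y')$. The site $\mathsf m$ is adjacent to:
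   - all sites of register $i_j$ except $u$ and $u'$;
   - all sites of each other register $i$ whose label is not $\mathrm{last}_i(j)$;
   - all sites of control registers whose bit disagrees with $q$.

   Its weights are $W_{\mathsf mu}=\theta_j$ and $W_{\mathsf mu'}=\theta_j(U_j^q)_{y'y}$.

3. **Clock sites.** For $0\le j\le\ell$, a site $\mathsf m_j$ is adjacent to all sites of each register $i$ whose label is not $\mathrm{last}_i(j)$. It has weight $w_j$ to one extra isolated site. All gate sites and clock sites are mutually adjacent.

4. **Loaders.** A site $\mathsf l_i$ is adjacent to all sites of register $i$ except $(i,0,0)$. It has weight $\kappa_0$ to $(i,0,0)$, and loss $\kappa_0$.

5. **Banks.** For $k\le n$ and $y\in\{0,1\}$, bank $(k,y)$ has $K$ sites. They are adjacent to all sites of register $k$ except $(k,\mathrm{last}_k(\ell),y)$. Any two bank sites, in the same bank or not, have weight $\Omega/(nK)$. Each bank site has loss $\kappa_b$.

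We choose the parameters in the order $\omega,\kappa_0,e^{\tau_2},K,\Omega,\kappa_b,\nu_2$, where $\omega$, $\tau_2$ and $\nu_2$ are introduced below.

The first stage has drive $\nu=1$ and lasts a time $\kappa_0^{-1/2}+\pi$. Apply Lemma 6 with $R=1$ on the states with empty banks and $D=\kappa_b\sum_{\rm banks}c_v^\dagger c_v$. The term $Z$ creates bank photons, so $D\ge\kappa_b$ on its range. For large $\kappa_b$, Lemma 5 then lets us delete the banks during this stage.

### B. Loading the registers

Let $A_{\rm comp}$ be the part of $PA_WP$ that involves gate and clock sites. Its norm does not depend on $\kappa_0$. Dropping it during the initial time $\kappa_0^{-1/2}$ costs at most $2\kappa_0^{-1/2}\|A_{\rm comp}\|$.

The registers then evolve independently. In each, the vacuum is coupled to the state with $(i,0,0)$ and $\mathsf l_i$ occupied. Loss of the loader photon leads to the absorbing state with only $(i,0,0)$ occupied. Before that loss, the two amplitudes evolve by the matrix

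$$\kappa_0\begin{pmatrix}0&-1\\1&-1\end{pmatrix},$$

whose eigenvalues have real part $-\kappa_0/2$. So for large $\kappa_0$, with error $O(\varepsilon)$, every register holds one photon at $(i,0,0)$ and all other sites are empty.

### C. Running the circuit

Let $|j,\mathbf y\rangle$ be the state whose occupied sites are $(i,\mathrm{last}_i(j),y_i)$, one for each qubit $i$. We call these *resting states*. The labels determine $j$.

From a resting state, $A_{\rm comp}$ can only create a pair, which leads to a *transit state*. A transit state holds a gate or clock photon. This blocks all further creation, so $A_{\rm comp}$ can only return it to a resting state. Loaders are blocked in both kinds of states, because every register is occupied. The evolution is therefore unitary, with generator $\Delta-\Delta^T$, where $\Delta$ maps resting states to transit states.

A transit state containing a gate site $\mathsf m$ has $u$, $u'$ and $\mathsf m$ occupied. It arises from exactly two resting states:

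- one at time $j-1$, with amplitude $\theta_j(U_j^q)_{y'y}$;
- one at time $j$, with amplitude $\theta_j$.

A transit state containing $\mathsf m_j$ arises from one resting state at time $j$, with amplitude $w_j$. The columns of $U_j^q$ are unit vectors. Hence the states

$$\Psi_j=\sum_{\mathbf y}\langle\mathbf y|U_j\cdots U_1|0\rangle\,|j,\mathbf y\rangle$$

satisfy

$$\Delta^T\Delta\,\Psi_j=(\theta_{j+1}^2+2\theta_j^2+w_j^2)\Psi_j+\theta_{j+1}^2\Psi_{j+1}+\theta_j^2\Psi_{j-1},$$

with $\theta_0=\theta_{\ell+1}=0$.

Take a large even integer $\omega\ge2(\ell+1)$, and set

$$\theta_j^2=\omega\sqrt{j(\ell+1-j)},\qquad w_j^2=\omega^2-\theta_{j+1}^2-2\theta_j^2\ge0 .$$

On the span of the $\Psi_j$ we then have $\Delta^T\Delta=\omega^2+2\omega\mathsf S_x$, where $\mathsf S_x$ is the spin operator of spin $\ell/2$. The eigenvalues of $\mathsf S_x$ are the integers $k$ with $|k|\le\ell/2$, and $|\sqrt{\omega^2+2\omega k}-\omega-k|\le k^2/\omega$.

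Starting from $\Psi_0$, the resting component after time $\pi$ is therefore

$$\cos\big(\pi\sqrt{\Delta^T\Delta}\big)\Psi_0=e^{i\pi\mathsf S_x}\Psi_0+O(\ell^2/\omega)=\pm\Psi_\ell+O(\ell^2/\omega).$$

Since the full state is a unit vector, it equals $\pm\Psi_\ell$ up to $O(\ell/\sqrt\omega)$.

### D. Copying the output into one bright mode

The second stage has a large drive $\nu_2$ and lasts a time $\tau_2/(\nu_2\Omega)$. Dropping all weights outside the banks costs $\mathrm{poly}\cdot\tau_2/\Omega$. Dropping all losses costs $\mathrm{poly}/\nu_2$. By the order in which parameters are chosen, both costs are $O(\varepsilon)$.

Decompose $\Psi_\ell=\sum_{\mathbf y}\Psi^{\mathbf y}$ according to the $n$ output bits. Then $\|\Psi^{\mathbf y}\|^2$ is the probability that the circuit outputs $\mathbf y$. In the component $\Psi^{\mathbf y}$, exactly the banks $(k,y_k)$ are unblocked. Let $c_{\mathbf y}=(nK)^{-1/2}\sum c_v$, summed over the sites of those banks.

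The remaining generator is $\frac12\nu_2\Omega\,P(c_{\mathbf y}^{\dagger2}-c_{\mathbf y}^2)P$. Section S-III shows that for large $K$ the projectors can be removed at cost $O(\varepsilon)$. So the second stage ends within $O(\varepsilon)$ of

$$\Phi=\sum_{\mathbf y}\Psi^{\mathbf y}\otimes\exp\Big(\frac{\tau_2}{2}(c_{\mathbf y}^{\dagger2}-c_{\mathbf y}^2)\Big)|0\rangle.\tag{10}$$

## VI. The small loss regime: the CIM contains the lattice gas

We realize the lattice gas in three steps. The same network serves for both drives, $\nu=1$ and $\nu=\nu_2$. Only the pump changes.

### A. Tilted two-photon loss programs the pump

For a large $1/\eta$, put $\Theta=(I-\eta W)^{1/2}$ and $\tilde c=\Theta c$. Let $\mathcal N_1$ be the network on the modes $c_v$ with pump $p=\nu/\eta$ and with jump operators $\sqrt{2\kappa_v}\,c_v$ and $\sqrt\kappa\,C$. Here $C$ ranges over $\tilde c_v^2$ for each site and $(\tilde c_u+\tilde c_v)^2$ for each edge.

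Since $\sum_v\tilde c_v^2=\sum_vc_v^2-\eta\sum_{u,v}W_{uv}c_uc_v$, the uniform pump splits as

$$\frac p2\sum_v(c_v^{\dagger2}-c_v^2)=\frac p2\sum_v(\tilde c_v^{\dagger2}-\tilde c_v^2)+\nu A_W.\tag{11}$$

The loss will suppress the first term on the right, and the second term is the one we want.

Let $R$ be the second quantization of $\Theta^{-1}$, restricted to $\mathcal K$. Then $\tilde c_vR=Rc_v$. On $\mathcal K$ we have $c_v^2=0$ for every site and $c_uc_v=0$ for every edge, so $CR=0$ for every $C$. Also $R=1+O(\eta)$. In this subsection, $O(\eta)$ hides polynomials in the lattice gas parameters only.

Let $G_0$ be the operator $G$ of $\mathcal N_1$ without the jump operators $\sqrt\kappa\,C$. By (11),

$$G_0R-RG_*=\frac p2\sum_v\tilde c_v^{\dagger2}R+\nu(1-P)A_WP+O(\eta).$$

Assign each forbidden Fock state to one exclusion rule that it violates. The operators $c_v^{\dagger2}$ and $c_u^\dagger c_v^\dagger$ send distinct Fock states to multiples of distinct Fock states, with factors at least one. Hence

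$$(1-P)A_WP=\sum_vc_v^{\dagger2}X_v+\sum_{\text{edges }uv}c_u^\dagger c_v^\dagger X_{uv},$$

where each $X$ has norm at most $\|A_WP\|$.

Replacing $c^\dagger$ by $\tilde c^\dagger$ here costs $O(\eta)$, and $2\tilde c_u\tilde c_v=(\tilde c_u+\tilde c_v)^2-\tilde c_u^2-\tilde c_v^2$. Therefore

$$G_0R-RG_*=\sum_CC^\dagger X_C+O(\eta),\qquad\|X_C\|\le\mathrm{poly}/\eta .$$

Lemma 6 shows that $\mathcal N_1$ contains the lattice gas with error $O(\eta)+\mathrm{poly}/\sqrt\kappa$. We take $\kappa$ large.

### B. Linear loss makes the nonlinearities local

Write each $C$ as $(u_C\cdot c)^2$. Choose $\vartheta\ge1/\mathrm{poly}$ with $\vartheta^2\sum_Cu_Cu_C^T\preceq\frac12I$. For $k\le n$, let $d_k$ be the unit vector equal to $(-1)^y/\sqrt{2K}$ on bank $(k,y)$ and zero elsewhere. These vectors are orthonormal.

Form a matrix $S$ from three types of rows:

- the *nonlinear* rows $\vartheta u_C$;
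- the *output* rows $d_k/2$;
- the rows of $\big(I-\vartheta^2\sum u_Cu_C^T-\frac14\sum d_kd_k^T\big)^{1/2}$.

Then $S^TS=I$. Let $\mathcal N_2$ have one mode $B_\mu$ for each row. Give the nonlinear modes the two-photon loss $g_0\mathcal D[B_\mu^2]$, with $g_0=\kappa/\vartheta^4$, and take the loss matrix

$$\Gamma_0=S\operatorname{diag}(\kappa_v)S^T+\lambda(I-SS^T).$$

Without the last term, the restriction of this network along $S$ is $\mathcal N_1$. By Lemma 7, $\mathcal N_2$ contains the lattice gas with small error when $\lambda$ is large.

We now round $\Gamma_0$ to a rational matrix by adding a tiny positive semidefinite matrix. This only adds weak jump operators.

### C. Blocks make the oscillators identical

A *block of order* $m\ge2$ has two sides, with $m^2$ and $(m+1)^2$ oscillators. Let $A$ be the adjacency matrix of the complete bipartite graph between the sides, divided by $m(m+1)$. Its eigenvalues are $\pm1$ and $0$, and its row sums are at most $1+1/m$.

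Define three vectors that are constant on each side, by listing their two values:

$$e=\frac1{\sqrt2}\Big(\frac1m,\frac1{m+1}\Big),\qquad f=\sqrt2\Big(\frac{m+1}{m},-\frac m{m+1}\Big),\qquad h=\Big(-\frac1m,\frac1{m+1}\Big).$$

Then $e$ is a unit vector with $Ae=e$. With $\mathbf 1$ the all-ones vector of the block,

$$f\cdot e=1,\qquad f\cdot\mathbf 1=0,\qquad h\cdot e=0,\qquad h\cdot\mathbf 1=1.\tag{12}$$

Put $\varrho(m)=\sum_ie_i^4\le m^{-2}$.

Replace each nonlinear mode of $\mathcal N_2$ by a block of order $m_0=\lceil2/\delta\rceil$. Replace every other mode by a block of large order $m_1\ge m_0$. Mark one oscillator in each output block. Give every oscillator the same two-photon loss $g=g_0/\varrho(m_0)$.

Let $S'$ and $F$ have the vectors $e$ and $f$ of all blocks as their columns. Let $H$ have the vectors $h$ of the output blocks as its columns. Let $\Gamma_{\rm blk}$ be the direct sum of the matrices $I-A$, and put $Q'=Q+(\sum|Q_{kl}|)I\succeq0$. The loss matrix of our CIM is

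$$\Gamma=\gamma_0\Gamma_{\rm blk}+F\Gamma_0F^T+HQ'H^T+\Gamma_{\rm eq}.\tag{13}$$

The last term equalizes the diagonal. The diagonal of the two middle terms is constant on each side $\Sigma$ of each block. We let $\Gamma_{\rm eq}$ act on $\Sigma$ as a nonnegative multiple of $I-\mathbf 1\mathbf 1^T/|\Sigma|$, chosen to raise that diagonal to its maximum over all sides.

Thus $\Gamma=\gamma I+J\succeq0$, with $\gamma\ge\gamma_0$ and with $J$ rational and zero on the diagonal. The parameter $\gamma_0$ is a large integer and is chosen last.

Omit the first term of (13) and restrict along $S'$. By (12), and because $\Gamma_{\rm eq}S'=0$, the loss matrix becomes $\Gamma_0$. A block of order $m$ acquires the two-photon loss $g\varrho(m)$. This equals $g_0$ for the nonlinear modes and is negligible for the others.

Since $\Gamma_{\rm blk}S'=0$ and $\Gamma_{\rm blk}\succeq I-S'S'^T$, Lemma 7 shows that the CIM contains the lattice gas. The total error can be made smaller than $\varepsilon/C_*$. Run the two stages of Section V with pumps $p_1=1/\eta$ and $p_2=\nu_2/\eta$. By Lemma 5, the CIM ends within $O(\varepsilon)$ of the state $\Phi$ in (10), with all other modes in vacuum.

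Finally, $\gamma_c(J)\le(1+1/m_0)\gamma_0+\mathrm{poly}\le(1+\delta)\gamma$. This proves Theorem 2(a).

## VII. Amplitude heterogeneity yields exact ground states

### A. The Ising energy

Call $\mathbf s$ *aligned* if it is constant on every block. For aligned $\mathbf s$, (12) gives $F^T\mathbf s=0$ and $H^T\mathbf s=\mathbf s_{\rm m}$. Also $\Gamma_{\rm eq}\mathbf s=0$, and $\mathbf s^T\Gamma_{\rm blk}\mathbf s$ does not depend on the signs of the blocks. Since $\mathbf s^T\Gamma\mathbf s=2E_J(\mathbf s)+\gamma N$,

$$E_J(\mathbf s)=\text{const}+E_Q(\mathbf s_{\rm m})\qquad\text{for aligned }\mathbf s.$$

If $\mathbf s$ is not aligned, some edge inside a block joins opposite spins. This raises the first term of $\mathbf s^T\Gamma\mathbf s$ by at least $4\gamma_0/(m_1(m_1+1))$, while the other terms remain nonnegative. For large $\gamma_0$ the increase exceeds the maximum of $\mathbf s_{\rm m}^TQ'\mathbf s_{\rm m}$. This proves Theorem 2(b), with equality for all aligned $\mathbf s$.

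The argument uses that the amplitude profile $e$ is not proportional to its sign pattern $\mathbf 1$. That is why the couplings that run the circuit can be invisible to the Ising energy.

### B. The readout

Let $X_\mu$ be the quadrature of the collective mode $B_\mu$ of block $\mu$, measured in the state $\Phi$. We need two facts about these variables.

First, the output quadratures do not involve the registers, and the vectors $\Psi^{\mathbf y}$ are orthogonal. So we may condition on $\mathbf y$, drawn from the output distribution of the circuit. The remaining modes are then in vacuum, except that the quadrature of $c_{\mathbf y}$ is stretched by $e^{\tau_2}$. The overlap of $d_k/2$ with that mode is $(-1)^{y_k}/\sqrt{8n}$. For the $k$th output block this gives

$$X_k=Z_k+(e^{\tau_2}-1)\frac{(-1)^{y_k}}{\sqrt{8n}}\,\zeta ,$$

where $Z_k$ and $\zeta$ are standard Gaussians, possibly correlated. For large $e^{\tau_2}$, with probability $1-O(\varepsilon)$,

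$$\operatorname{sign}X_k=(-1)^{y_k}\operatorname{sign}\zeta\qquad\text{for all }k\le n.\tag{14}$$

Second, no $X_\mu$ is likely to be very small. Apply the inequality $\sup|\psi|^2\le\|\psi\|\,\|\psi'\|$ to the wave function in the variable $X_\mu$. It bounds the density of $X_\mu$ by $\langle\hat n+1\rangle_\Phi^{1/2}\le\mathrm{poly}$. So all $|X_\mu|$ exceed $1/\mathrm{poly}$ with probability $1-O(\varepsilon)$.

The third stage applies a pump $p_3$ for a time $\tau_3/p_3$. We choose $e^{\tau_3}$ large, then $p_3\ge p_2$ large, and finally $\gamma_0\ge2p_3$ large.

Compare the evolution of $\Phi$ with its evolution under the Gaussian generator $\mathcal L_{\rm lin}$, which keeps only the pump and the loss matrix $\gamma_0\Gamma_{\rm blk}$. In an eigenbasis of $\Gamma_{\rm blk}$, this generator acts on each mode separately.

- The collective modes have no loss and are squeezed, so $X_\mu$ becomes $e^{\tau_3}X_\mu$.
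- Every other mode starts in vacuum and has a loss $\gamma'\ge2p_3$. It stays in a centered Gaussian state, with both quadrature variances at most $\gamma'/(\gamma'-p_3)\le2$.

Along this path, each fixed moment of $\hat n$ is bounded by a polynomial that does not depend on $p_3$ or $\gamma_0$. The operator $\mathcal L-\mathcal L_{\rm lin}$ does not depend on them either. By (3), replacing $\mathcal L$ by $\mathcal L_{\rm lin}$ costs $\mathrm{poly}\cdot\tau_3/p_3=O(\varepsilon)$.

Under $\mathcal L_{\rm lin}$, oscillator $i$ of block $\mu$ ends with quadrature $e^{\tau_3}e_iX_\mu$ plus a centered Gaussian of variance at most $2$. We have $e_i\ge1/\mathrm{poly}$, and $e^{\tau_3}$ is large. So with probability $1-O(\varepsilon)$, every oscillator takes the sign of the $X_\mu$ of its block.

The readout is then aligned, which proves Theorem 2(c), and (14) proves (d). Rounding $g$, the pumps and the durations to polynomially many bits leaves $J$ unchanged and changes the integrand in (3) negligibly. This completes the proof of Theorem 2. ∎

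## VIII. Discussion

The landscape theory of [1] depends on pump and loss only through their difference. By Corollary 3, if factoring is classically hard, this information does not determine what the quantum machine can optimize. Two machines can traverse identical landscapes, with losses that differ by an arbitrarily small fraction, while only one of them solves the instances of that corollary.

Theorem 1 also limits the search for an advantage. With pairwise delay lines, vacuum input and a nondecreasing ratio $p/g$, stronger nonlinearity gives at most a polynomial speedup in the parameters of the protocol. Speedups like those reported in [5] are compatible with this. A superpolynomial one would have to leave these hypotheses, for example through loss channels shared by many oscillators.

The threshold is sharp only in the worst-case sense, and several questions remain open.

First, our hard instances are engineered. For Sherrington–Kirkpatrick couplings, $\gamma_c\approx\sqrt{2N/\pi}$ while the smallest admissible loss is about $2$. We prove nothing for this ensemble at losses between those values.

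Second, the construction uses polynomials of high degree and nearly lossless collective modes. Its estimates tolerate only inverse polynomial imperfections. Whether error correction can be built into $J$ is unknown.

Third, we have not shown that a single linear ramp can replace the three pump levels. We also do not know whether a pump that sometimes decreases restores universality when $\gamma\ge\gamma_c$.

## Supplemental Material

### S-I. Polynomial derivative bounds: proof of Lemma 4

Suppose first that $Nr^2\le1$. Then $|z|\le\sqrt2$ on the cube. Cauchy's estimate on unit discs, in the at most four variables being differentiated, gives an absolute constant.

Now suppose $Nr^2>1$, so that $1/r<\sqrt N$. Expand $u(rw)=\sum_ku_k(w)$ in homogeneous polynomials. On the polydisc $|w_i|\le4$ we have $|u(rw)|\le e^{32Nr^2}$. Cauchy's formula along complex lines through the origin then gives $|u_k|\le2^{-k}e^{32Nr^2}$ on the polydisc $|w_i|\le2$.

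Take $d=\lceil47Nr^2\rceil$. The tail $\sum_{k>d}u_k$ is at most $1$ on the smaller polydisc. Its derivatives of order $j$ are therefore at most $j!$ on $[-1,1]^{2N}$.

The polynomial $\sum_{k\le d}u_k$ is at most $2$ on $[-1,1]^{2N}$. Markov's inequality states that $\max|q'|\le d^2\max|q|$ on $[-1,1]$ for a polynomial $q$ of degree at most $d$. Applied in one variable at a time, it bounds the derivatives of order $j$ by $2d^{2j}$.

Hence the derivatives of $u$ of order $j$ are at most $N^{j/2}(2d^{2j}+j!)$ on the cube. ∎

### S-II. Containment: proofs of Lemmas 5–7

*Lemma 5.* Use (3) with $\tilde\rho(t)=R\rho_*(t)R^\dagger$, where $\rho_*(t)=e^{t\mathcal L_*}\rho$. By (8),

$$\mathcal L\tilde\rho-\dot{\tilde\rho}=X+\sum_{L\notin\{L_v\}}L\tilde\rho L^\dagger,\qquad\|X\|_1\le C_*\epsilon .$$

The sum is a positive operator, so its trace norm equals its trace. We have $\operatorname{tr}\mathcal L\tilde\rho=0$, and

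$$\operatorname{tr}\dot{\tilde\rho}=\operatorname{tr}[(R^\dagger R-1)\mathcal L_*\rho_*]=O(C_*\epsilon).$$

So the sum also has trace norm $O(C_*\epsilon)$. Since $\|\tilde\rho-\rho_*\|_1\le3\epsilon$, the claim follows after enlarging $C_*$. ∎

*Lemma 6.* Put $\chi=(1+D)^{-1}Z$ and $R'=R+\chi$. Because $D$ conserves photon number, $\chi$ involves no more photons than $Z$ does. Using $DR=0$ and $D\chi=Z-\chi$,

$$GR'-R'G_*=Y+\chi+G_0\chi-\chi G_* .$$

So all three quantities in (8) are at most $\epsilon+\mathrm{poly}\cdot\|\chi\|$. The polynomial involves only the norms of $G_0$, $G_*$, $L_v$ and $L_{*v}$.

For the last claim, $C^\dagger C\le2D$ gives

$$\|C(1+D)^{-1}\|\le\sqrt2\,\|D^{1/2}(1+D)^{-1}\|\le1.\qquad∎$$

*Lemma 7.* Let $P_S$ project onto the Fock space of the modes $c=S^Tb$. On that space, $b$ acts as $Sc$. The sum $\sum_ib_i^2$ is invariant under real orthogonal changes of modes. So if $G_0$ belongs to the original network, then $P_SG_0P_S$ belongs to its restriction. Each jump operator acts on the range of $P_S$ as its restriction does.

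The operator $D=b^\dagger\Gamma_\perp b$ vanishes on the range of $P_S$ and is at least $\lambda$ on its orthogonal complement. Apply Lemma 6 with

$$Y=P_SG_0R-RG_*,\qquad Z=(1-P_S)G_0R .$$

Then $\|(1+D)^{-1}Z\|\le\|Z\|/\lambda$, which gives the claim. ∎

### S-III. Squeezing in a large bank

Write $c=c_{\mathbf y}$, $A=\frac12(c^{\dagger2}-c^2)$ and $\xi(\tau)=e^{\tau A}|0\rangle$. On the unblocked bank sites, $P$ only forbids double occupation. Hence $1-P\le\frac12\sum_vc_v^{\dagger2}c_v^2$, and $P$ commutes with $\hat n$.

On states of the single mode $c$, each $c_v$ acts as $c/\sqrt{nK}$. Therefore

$$\|(\hat n+2)(1-P)\xi\|^2\le\frac{\|c^2(\hat n+2)\xi\|^2}{2nK}\le\frac{\langle(\hat n+2)^4\rangle_\xi}{2nK}=O\Big(\frac{e^{8\tau}}{K}\Big).$$

We also have $\|A\phi\|\le\|(\hat n+2)\phi\|$ for all $\phi$, and

$$\frac d{d\tau}P\xi=PAP\xi+PA(1-P)\xi .$$

Since $e^{\tau PAP}$ is unitary,

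$$\|e^{\tau_2PAP}|0\rangle-\xi(\tau_2)\|=O\big((1+\tau_2)e^{4\tau_2}/\sqrt K\big).$$

This bound is uniform in $\mathbf y$, and it is $O(\varepsilon)$ for large $K$. The components $\Psi^{\mathbf y}$ are orthogonal, so (10) follows. ∎

## References

[1] A. Yamamura, H. Mabuchi and S. Ganguli, *Geometric landscape annealing as an optimization principle underlying the coherent Ising machine*, arXiv:2309.08119.

[2] Z. Wang, A. Marandi, K. Wen, R. L. Byer and Y. Yamamoto, Phys. Rev. A **88**, 063853 (2013).

[3] K. Takata, A. Marandi and Y. Yamamoto, *Quantum correlation in degenerate optical parametric oscillators with mutual injections*, arXiv:1506.00135.

[4] Y. Inui and Y. Yamamoto, Phys. Rev. A **102**, 062419 (2020).

[5] M. Thenabadu, R. Y. Teh, J. Wang, S. Kiesewetter, M. D. Reid and P. D. Drummond, *Quest for quantum advantage: Monte Carlo wave-function simulations of the coherent Ising machine*, arXiv:2501.02681.

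[6] P. D. Drummond and C. W. Gardiner, J. Phys. A **13**, 2353 (1980).

[7] S. Kiesewetter and P. D. Drummond, *Phase-space simulations of feedback coherent Ising machines*, arXiv:2105.04190.

[8] M. Wolinsky and H. J. Carmichael, Phys. Rev. Lett. **60**, 1836 (1988).

[9] M. Mirrahimi et al., *Dynamically protected cat-qubits: a new paradigm for universal quantum computation*, arXiv:1312.2017.

[10] H. Goto, Phys. Rev. A **93**, 050301 (2016).

[11] F. Verstraete, M. M. Wolf and J. I. Cirac, Nat. Phys. **5**, 633 (2009).

[12] E.-J. Kuo, A. Motamedi, M. Hafezi and S. Mehraban, *The computational complexity of bosonic Lindbladian fixed points*, arXiv:2611.25519.

[13] O. Shtanko, A. Deshpande, P. S. Julienne and A. V. Gorshkov, *Complexity of fermionic dissipative interactions and applications to quantum computing*, arXiv:2005.10840.

[14] P. Zanardi and L. Campos Venuti, Phys. Rev. Lett. **113**, 240406 (2014).

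[15] R. P. Feynman, Found. Phys. **16**, 507 (1986).

[16] A. Mizel, D. A. Lidar and M. Mitchell, Phys. Rev. Lett. **99**, 070502 (2007).

[17] M. Christandl, N. Datta, A. Ekert and A. J. Landahl, Phys. Rev. Lett. **92**, 187902 (2004).

[18] R. Babbush, D. W. Berry, R. Kothari, R. D. Somma and N. Wiebe, Phys. Rev. X **13**, 041041 (2023).

[19] N. Pirnay, V. Ulitzsch, F. Wilde, J. Eisert and J.-P. Seifert, Sci. Adv. **10**, eadj5170 (2024).

[20] E. B. Davies, Rep. Math. Phys. **11**, 169 (1977); A. M. Chebotarev and F. Fagnola, J. Funct. Anal. **153**, 382 (1998).

[21] Y. Shi, arXiv:quant-ph/0205115; D. Aharonov, arXiv:quant-ph/0301040.

[22] A. Lucas, Front. Phys. **2**, 5 (2014).

[23] P. W. Shor, SIAM J. Comput. **26**, 1484 (1997).
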